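# One Private Decoder Layer Protects Any Recompiled Model, Assuming Subexponential Ring-LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A grey-box deployment keeps some layers of a language model private and hands the rest to the user. Huang et al. (2024) observed that hiding one early decoder layer can resist a fine-tuning attack about as well as hiding every layer. We prove that one layer can resist *every* efficient attack, provided that the model is first recompiled and Ring-LWE is subexponentially hard. Any finite-precision model with bounded context compiles, with polynomial overhead, into a transformer with exactly the same outputs, in which only the token embedding and the first decoder layer are private. An attacker who reads all other weights, chooses prompts adaptively, and sees the exact output of the private layer learns no more than the architecture and the same black-box queries reveal. The size of the private layer is polynomial in the model's circuit depth, input and output sizes, and the security parameter, with no further dependence on the parameter count. We also prove, unconditionally, that neither half of this layer suffices. If only its embedding and attention, or only its feed-forward sublayer, is private, then every model can be extracted in polynomial time. All results concern softmax/ReLU layers without normalization and with weights of polynomial bit length.

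## 1. Introduction

The owner of a language model can serve it through an API or let customers run it on their own machines. The first choice protects the weights, while the second exposes them. Grey-box deployment lies in between: a small part of the model stays in a protected environment, and the remainder is released.

Huang et al. (2024) asked how small the protected part can be. On Llama2-7B, they found that one early decoder layer gives about the same resilience as all 32. Their evidence concerns one attack, which reinitializes the hidden layer and fine-tunes. Their theorem describes the collapse of a particular reconstructed model at infinite depth. It does not limit what another attacker could do.

A real attacker has a considerable advantage. Whoever runs the public layers sees the hidden states that leave the private layer, and can attack that layer in isolation. Recent query attacks recover attention layers and even entire trained transformers (Bhattamishra et al., 2026; Kim & Kim, 2026; Tang & Wang, 2026). This leaves the central question open:

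> *Can one private decoder layer, with its outputs in plain view, protect a model as well as full privatization?*

We show that it can, if the owner may change the weights and dimensions of the network while preserving its function. Cryptography already provides ways to protect a program with a small trusted device (Goyal et al., 2010; Goldwasser et al., 2013). The difficulty is to fit that device into one decoder layer. Such a layer has no state, no fresh randomness, and only two nonlinear stages, and its residual stream is visible to the attacker.

We make three contributions. (1) Under subexponential Ring-LWE, we compile every finite-precision model so that privatizing the embedding and first layer is equivalent to full privatization, query for query. (2) Under the same assumption, we show that a single decoder layer on discrete tokens computes a pseudorandom function exactly. (3) We give polynomial-time attacks, valid for all weights, against either half of that layer. Thus, among schemes that recompile the model and hide an initial segment of sublayers, one full decoder layer is both necessary and sufficient.

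## 2. Preliminaries

### 2.1. Security Threat: Extraction with Visible Hidden States

**Transformers.** A prompt $x$ consists of at most $n$ tokens from a vocabulary $\mathcal V$ of size $v$. Position $0$ holds a start token. The embedding assigns a vector $h_i$ to position $i$ by looking up the pair $(i,x_i)$ in a table. A decoder layer applies causal attention and then a feed-forward sublayer:

$$h'_t=h_t+\sum_{j=1}^{H}\sum_{i=0}^{t}\frac{e^{\langle Q_jh_t,K_jh_i\rangle}}{\sum_{i'=0}^{t}e^{\langle Q_jh_t,K_jh_{i'}\rangle}}\,V_jh_i,$$

$$h''_t=h'_t+W_2\,\mathrm{ReLU}(W_1h'_t+c)+c'.$$

The residual stream may be padded with zeros between layers, and the last layer is followed by a linear readout. Weights are rational. The *size* of a network is the total bit length of its weights.

**Victim models.** Put $\kappa=nv$. Encode a prompt by $b(x)\in\{0,1\}^{\kappa}$, whose entry $(i,a)$ is $1$ exactly when position $i$ is present and holds token $a$. A victim is a function

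$$f_\theta(x)=\mathcal C(\theta,b(x))\in\{0,1\}^{o}.$$

Here $\theta$ is a secret bit string, and the architecture $\mathcal C$ is a public circuit of $S$ two-input NAND gates and depth $D$. The output may be a token or a vector of finite-precision logits. A *black-box query* on $x$ returns $f_\theta$ on every prefix of $x$, as a causal forward pass does.

**Grey-box extraction.** The attacker receives all public weights. It may call the private part adaptively and read its entire output, at every position and to any requested precision, paying one unit of time per bit. It cannot inspect values inside the private part. If the private part includes the embedding, its inputs are prompts. Otherwise its inputs are arbitrary rational vectors.

### 2.2. Problem Formulation

Huang et al. define the recovery ratio $R(I)$ as the score of the extracted model, when the layers in $I$ are private, divided by the score of the victim. They seek a smallest $I$ for which $R(I)$ is close to its value $R([L])$ under full privatization. To cover all attacks and scores at once, we use simulation.

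**Definition 1.** A randomized deployment is *black-box equivalent at level $\lambda$* if there is a polynomial-time simulator with the following properties.

1. Given only $\mathcal C$ and $\lambda$, it produces public weights.
2. It answers each call to the private part using one black-box query.
3. For every $\theta$, no oracle circuit of size $2^\lambda$ distinguishes the real deployment from the simulation with advantage greater than $2^{-\lambda}$.

The distinguisher may depend on $\theta$, so the definition allows arbitrary prior knowledge. It may also run an attack and evaluate the result with a score in $[0,1]$. Hence, whenever attack and evaluation together have size at most $2^\lambda$, a black-box attack achieves the same expected score up to $2^{-\lambda}$. It uses the same number of queries and polynomially more time.

Our hardness assumption is the subexponential form of Ring-LWE (Lyubashevsky et al., 2010). For $N$ a power of two, let $\mathcal R=\mathbb Z[X]/(X^N+1)$ and $\mathcal R_q=\mathcal R/q\mathcal R$. Write $\|\cdot\|$ for the largest absolute coefficient, so that $\|ab\|\le N\|a\|\|b\|$.

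By the quantitative form of Linnik's theorem, there is an absolute constant $c_0$ such that, for large $N$, at least $N$ primes $p\le N^{c_0}$ satisfy $p\equiv1\pmod{2N}$ (Iwaniec & Kowalski, 2004, Chapter 18). Call $q$ *admissible* if it is a product of distinct such primes.

**Assumption 1.** There are constants $\gamma\in(0,1)$ and $c_1$, and efficiently samplable distributions $\chi$ on $\mathcal R$ supported on norms at most $B=N^{c_1}$, with the following property. For all large $N$ and admissible $q\le2^{N^\gamma}$, no circuit of size $2^{N^\gamma}$ distinguishes samples $(a_i,a_is+e_i)$ from uniform pairs with advantage greater than $2^{-N^\gamma}$. Here the $a_i$ are uniform in $\mathcal R_q$ and $s,e_i\sim\chi$, all independently.

## 3. Methodology

### 3.1. One Layer Matches Full Privatization

**Theorem 1.** *Under Assumption 1, there is a polynomial-time randomized compiler that maps every victim $(\mathcal C,\theta)$ and every sufficiently large $\lambda$ to a transformer with the following properties.*

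*(1) On every prompt $x$, its output at position $t$ is exactly $f_\theta(x_{\le t})$.*

*(2) With only the embedding and the first decoder layer private, the deployment is black-box equivalent at level $\lambda$.*

*(3) The private part has size $\mathrm{poly}(\lambda,n,v,o,D)$. The public part has size $\mathrm{poly}(\lambda,n,v,o,S)$.*

**Remark 1:** The proof is in Appendix B. In terms of recovery ratios, the theorem gives $R(\{1\})\le R([L])$ up to a negligible term and polynomial overhead in the attacker's time. No assumption is made on the distribution of prompts or on how the victim was trained.

**Remark 2:** A fixed-point transformer with $L$ layers and $P$ parameters has circuit depth $L\cdot\mathrm{polylog}(Pn)$. The private layer therefore depends only polylogarithmically on $P$. It is called once per forward pass.

**Remark 3:** The victim may be the map from a prompt to the hidden state after any number of initial layers. The remaining layers can then be released unchanged and fine-tuned. Thus every prefix considered by the EX-Priv algorithm of Huang et al. can be replaced by one private layer. In this use, $o$ is the bit length of a hidden state.

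The construction needs randomness, which the layer must derive from the prompt. The following result supplies it.

**Theorem 2.** *Under Assumption 1, there is an efficiently samplable distribution of one-layer transformers of size $\mathrm{poly}(\lambda,n,v)$ whose entire output vector at position $t$ is $(F(x_{\le t}),0,\dots,0)$, with $F$ taking values in $\{0,1\}$. For large $\lambda$, no oracle circuit of size $2^\lambda$ distinguishes $F$ from a uniformly random function with advantage greater than $2^{-\lambda}$.*

In particular, under Assumption 1, one-layer transformers cannot be learned in polynomial time from token queries, even with exact outputs and uniformly random test prompts. The weights are specially constructed, so this does not conflict with attacks on generic or trained weights.

### 3.2. The Privatization Compiler

The public layers contain an encryption of $\theta$. On each prefix, the private layer issues a short *ticket* that opens the model's output on that prefix and nothing else. It does so in three stages.

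**Attention evaluates lookup tables.** The attention paid to the start token has the form $\tau/(\tau+\langle w,b\rangle)$. Heads with different values of $\tau$ span all functions of the small integer $\langle w,b\rangle$. Through discrete logarithms, they evaluate long products in $\mathcal R_q$.

**ReLU produces exact pseudorandom bits.** The hidden units round these products. They also cancel the residual stream, which would otherwise expose the unrounded values.

**The output projection writes the ticket.** No nonlinearity remains at this point. We therefore use a ticket that is affine in the random bits modulo $q$. The layer cannot reduce modulo $q$, so it adds a large pseudorandom multiple of $q$. This hides the quotient, and the public layers perform the reduction.

## 4. Attacks on Smaller Privatization Sets

The compiler uses both sublayers. The next theorem shows that any compiler must.

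**Theorem 3.** *Consider any transformer of size at most $Z$ whose private part is either*

*(a) the embedding and the first attention sublayer, or*

*(b) one feed-forward sublayer, at any depth.*

*Given $Z$ and unlabeled prompts from any distribution, a grey-box attacker can produce a stand-alone program in time $\mathrm{poly}(Z,n,v,p,1/\varepsilon)$. With probability at least $1-\varepsilon$ over the attack and a fresh prompt, this program reproduces the model's outputs at all positions to within $2^{-p}$.*

**Remark 4:** The proof is in Appendix C. It uses no cryptographic assumption and no nondegeneracy of the weights. It does use high-precision access to the private outputs, which Theorem 1 also grants the attacker.

**Remark 5:** Take the victim to be the function $F$ of Theorem 2, with uniform binary prompts of length $\lambda$. Efficient black-box attacks have accuracy $1/2+o(1)$. Against any polynomial-size deployment of type (a) or (b), Theorem 3 gives accuracy $1-\varepsilon$. Under Assumption 1, Theorem 1 therefore fails for both smaller private parts.

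## 5. Conclusion

Under subexponential Ring-LWE, one private decoder layer gives any recompiled model the protection of an API, and neither half of that layer does. This is a feasibility result. The polynomial overhead is large, and we make no security claim for hiding the first layer of an unmodified checkpoint. It remains open whether logarithmic precision suffices, and whether a later decoder layer, which must accept arbitrary vectors, can give the same protection.

## A. Related Work

### A.1. Model Extraction Attacks

Zanella-Béguelin et al. (2021) extract a private classification head from behind a public encoder. The transformer attacks cited in the introduction recover parameters. Theorem 3 instead recovers behavior on a prompt distribution, which lets it cover weights chosen by a defender. Part (a) combines a low-rank approximation of softmax with automata learning (Beimel et al., 2000). It controls errors through barycentric spanners, as do Liu & Moitra (2025). Part (b) adapts the known method of locating ReLU kinks (Milli et al., 2019; Chen et al., 2021).

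### A.2. Defenses Based on a Trusted Component

Goyal et al. (2010) and Goldwasser et al. (2013) obtain black-box security from a trusted component that runs general cryptographic algorithms. Applebaum (2014) reduces the component to a constant-depth threshold circuit. Simulating such a circuit directly takes several transformer layers. Theorem 1 reaches a single layer while keeping the component small, and Theorem 3 shows that neither sublayer can be dropped.

Our ticket is assembled from known tools: the homomorphic operations of Gentry et al. (2013) and Boneh et al. (2014), combined in the manner of Gorbunov et al. (2015), Brakerski et al. (2017), and Quach et al. (2018). Masking by a random multiple of the modulus is folklore in secure computation. Our contribution is an arrangement in which the ticket and all its randomness are produced exactly by one decoder layer.

### A.3. Pseudorandomness in Shallow Networks

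Chen et al. (2022) prove hardness for two-hidden-layer ReLU networks from random examples, and for deeper networks with queries. Qian (2026) gives recent lattice-based hardness for two hidden layers from random examples. Domunco et al. (2026) study cryptographic computation in transformers. The function in Theorem 2, and the idea of evaluating it by discrete logarithms, are due to Banerjee et al. (2012). We show how one softmax layer computes it without exposing intermediate values.

## B. Proofs of Theorems 1 and 2

### B.1. Parameters and Notation

Set $\sigma=\lambda+\kappa+D+o$. For Theorem 2, set $\sigma=\lambda+\kappa$. Let $N$ be the least power of two that is at least $\sigma^{3/\gamma}$. Multiplying available primes one at a time gives an admissible $q$ with

$$2^{\sigma^2}\le q\le2^{\sigma^2}N^{c_0}.$$

Put $\ell=\lceil\log_2q\rceil$ and $\Delta=2^{\lceil\sigma^{3/2}\rceil}$. Assumption 1 applies with circuit size $2^{\sigma^3}$ and advantage $2^{-\sigma^3}$. It also holds for a uniform secret, since one can add $a_is'$ to every sample for a single uniform $s'$.

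In this appendix, "polynomial" means $\sigma^{O(1)}$ unless $S$ is mentioned. A quantity is *moderate* if it is at most $2^{\sigma(\log\sigma)^{O(1)}}$, and hence $\Delta^{o(1)}$. It is *negligible* if it is at most a moderate quantity divided by $\Delta$. Two distributions are *indistinguishable* if circuits of size $2^{O(\sigma)}$ have negligible advantage.

After deleting unused gates and bits of $\theta$, we have $S,|\theta|\le o2^{D+1}$. A circuit of size $2^{O(\sigma)}$ can therefore run our algorithms on every $b\in\{0,1\}^\kappa$. We will compare entire tables indexed by $b$, which accounts for all adaptive query strategies.

We repeatedly use *flooding*: shifting a uniform integer in $[0,T)$ by $a$ changes its law by at most $|a|/T$ in total variation.

For $r\in\{2,3\}$, let $G_r=I_r\otimes(1,2,\dots,2^{\ell-1})$. Write $G^{-1}(A)$ for the coefficientwise binary decomposition of a matrix $A$ with $r$ rows. Its entries have coefficients in $\{0,1\}$, and $G_rG^{-1}(A)=A$.

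### B.2. What One Layer Can Compute

Let $J$ be polynomial. Draw $\alpha_1,\dots,\alpha_J$ uniformly from $\mathcal R_q$ and $\beta_1,\dots,\beta_\kappa$ from $\chi$. Let $\mathrm{ct}(y)\in[0,q)$ be the constant coefficient of $y\in\mathcal R_q$. Define

$$r_j(b)=\mathbf 1\Big[\mathrm{ct}\Big(\alpha_j\prod_k\beta_k^{b_k}\Big)>q/2\Big].\tag{1}$$

**Lemma 1** (Banerjee et al., 2012). *The table $(r_j(b))_{j,b}$ is indistinguishable from independent uniform bits.*

*Proof.* We give the argument for our parameters. Put $Y_j(\emptyset)=\alpha_j$. For a string $w$ of length $k-1$, put

$$Y_j(w0)=Y_j(w),\qquad Y_j(w1)=Y_j(w)\beta_k+e_{j,w},$$

with independent $e_{j,w}\sim\chi$. If level $k-1$ is uniform, then level $k$ is a list of Ring-LWE samples with secret $\beta_k$. After $\kappa$ applications of Assumption 1, the last level is indistinguishable from uniform.

The difference between $Y_j(b)$ and the product in (1) has norm at most $E=\kappa B(NB)^\kappa$, which is moderate. They round to the same bit unless $\mathrm{ct}(Y_j(b))$ lies within $E$ of $0$ or $q/2$ modulo $q$. In a uniform table, this happens somewhere with probability $O(J2^\kappa E/q)$. The event can be tested from the table, so it has negligible probability for $Y$ too. Finally, rounding a uniform coefficient gives a bit of bias $1/(2q)$. □

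Call $u(b)$ a *simple sum* if it is a sum of polynomially many terms $g(\langle w,b\rangle)$. Here each $w$ has positive, polynomially bounded integer entries, and each $g$ is a table of integers of polynomial bit length.

We use the following embedding. Every position has one coordinate equal to $1$ and a one-hot encoding of its position–token pair. The start token has its own one-hot coordinate. All other coordinates are initially zero.

**Lemma 2.** *For any simple sum $u$, attention heads of polynomial total size can write a number within $1/4$ of $u(b(x_{\le t}))$ into an unused coordinate, for every prompt $x$ and position $t$.*

*Proof.* Fix a term $g(\langle w,b\rangle)$ and let $\Omega=n\max_kw_k$. For each $\tau\in\{1,\dots,\Omega+1\}$, create one head. Its query is the constant $1$. Its key is $\ln\tau$ at the start token and $\ln w_{(i,x_i)}$ at position $i$. Its value is $1$ at the start token and $0$ elsewhere. At position $t$, the head returns

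$$\frac{\tau}{\tau+\langle w,b(x_{\le t})\rangle}.$$

The Cauchy matrix with entries $1/(\tau+\omega)$, for $1\le\tau\le\Omega+1$ and $0\le\omega\le\Omega$, is nonsingular. Hence there are rationals $c_\tau$ with

$$\sum_\tau c_\tau\frac{\tau}{\tau+\omega}=g(\omega)\qquad(0\le\omega\le\Omega).$$

They have polynomial bit length by Cramer's rule. Scale the values by $c_\tau$, and add the heads for all terms of $u$.

Changing every score by at most $\eta$ changes an attention weight by a factor of at most $e^{2\eta}$. Rounding the logarithms to polynomially many bits therefore keeps the total error below $1/4$. □

For a constant-size vocabulary, the usual sum of a token embedding and a position embedding also suffices. Number the tokens $0,\dots,v-1$, put $T=\Omega+1$, and replace $w_{(i,a)}$ by $T^a\sum_{a'}w_{(i,a')}T^{v-1-a'}$. Its logarithm is additive in $i$ and $a$. The new linear form is polynomially bounded, and the old one is its base-$T$ digit at $T^{v-1}$.

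**Lemma 3.** *Let $\Lambda(b,r)$ have polynomially many coordinates, each a linear combination of*

$$1,\qquad b_k,\qquad r_j,\qquad b_kr_j$$

*with integer coefficients of polynomial bit length. Given $\Lambda$ and the keys in (1), one can construct in polynomial time a decoder layer whose entire output at position $t$ is exactly $(\Lambda(b,r(b)),0,\dots,0)$, where $b=b(x_{\le t})$.*

*Proof.* Since $q$ is admissible, $\mathcal R_q$ is a product of polynomially many prime fields. Let $M$ be their number. The projections are $y\mapsto y(\zeta)\in\mathbb F_p$, where $p\mid q$ and $\zeta^N=-1$.

Fix $(p,\zeta)$ and a generator of $\mathbb F_p^\times$. If $\beta_k(\zeta)\ne0$, let $w_k\in\{1,\dots,p-1\}$ be its discrete logarithm. Otherwise let $w_k=np$. At most $n$ entries of $b$ equal $1$. Thus $\prod_k\beta_k(\zeta)^{b_k}$ vanishes exactly when $\langle w,b\rangle\ge np$, and otherwise it equals the generator raised to $\langle w,b\rangle$. In both cases it is a function of $\langle w,b\rangle$.

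By the Chinese remainder theorem, $\mathrm{ct}(y)$ is congruent modulo $q$ to a sum of $M$ integers in $[0,q)$, each determined by one projection of $y$. So there is a simple sum $u_j(b)\in[0,Mq)$ congruent to the coefficient in (1). Consequently $r_j=\rho(u_j)$, where

$$\rho(u)=\sum_{i=0}^{M-1}\Big(\mathbf 1\big[u\ge iq+\tfrac{q+1}{2}\big]-\mathbf 1\big[u\ge(i+1)q\big]\Big).$$

The bit $b_k$ is also a simple sum: give it weight $n+1$, give the other bits weight $1$, and test whether the total exceeds $n$. Since $\rho$ vanishes on negative integers,

$$b_kr_j=\rho\big(u_j-Mq(1-b_k)\big),$$

and this argument is again a simple sum. Use Lemma 2 to compute all these simple sums to within $1/4$.

If $y$ is within $1/4$ of an integer $u$, then for every integer $T$,

$$\mathrm{ReLU}\big(2(y-T)+\tfrac32\big)-\mathrm{ReLU}\big(2(y-T)+\tfrac12\big)=\mathbf 1[u\ge T].\tag{2}$$

Thus $b_k$, $r_j$ and $b_kr_j$ are exact linear combinations of polynomially many hidden units. The output projection and bias form $\Lambda$.

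Finally, for every coordinate $y$ of $h'_t$, add $\mathrm{ReLU}(-y)-\mathrm{ReLU}(y)=-y$ to that coordinate. This cancels the embedding and the attention output exactly. □

*Proof of Theorem 2.* Take $J=1$ and $\Lambda=r_1$ in Lemmas 1 and 3. □

### B.3. Proof of Theorem 1

We use the standard homomorphic evaluation procedure stated in Lemma 4 below.

**Step 1: Encrypting the weights.** Draw $z\sim\chi$ and put $\mathbf z=(-z,1)^\top$. For each bit $\theta_j$, publish

$$C_j=\begin{pmatrix}a_j\\ za_j+e_j\end{pmatrix}+\theta_jG_2,$$

where $a_j$ is a uniform row of length $2\ell$ and $e_j$ has entries drawn from $\chi$. Then $\mathbf z^\top(C_j-\theta_jG_2)=e_j$. Assign the matrix $b_kG_2$ to the prompt bit $b_k$.

Apply Lemma 4 to output $i$ of $\mathcal C$, with these matrices, with secret $\mathbf z$, and with all rows equal to zero. Multiply the resulting matrix by $G^{-1}((0,\lfloor q/2\rfloor)^\top)$. This gives a publicly computable $y_i(b)\in\mathcal R_q^2$ satisfying

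$$\mathbf z^\top y_i(b)=\mathcal C_i(\theta,b)\lfloor q/2\rfloor+(\text{an error of moderate norm}).\tag{3}$$

**Step 2: Preparing to open one output.** Expanding coefficients in binary, write

$$\begin{pmatrix}0\\y_i(b)\end{pmatrix}=\sum_\nu g_{i\nu}(b)\,w_\nu,$$

with polynomially many fixed vectors $w_\nu\in\mathcal R_q^3$ and Boolean functions $g_{i\nu}$. Each gate in Step 1 performs modular arithmetic on polynomially many bits, which takes depth $(\log\sigma)^{O(1)}$. With the $C_j$ hard-wired, each $g_{i\nu}$ therefore has a NAND circuit of size $\mathrm{poly}(S,\sigma)$ and depth $(D+1)(\log\sigma)^{O(1)}$.

Publish independent uniform matrices $A_1,\dots,A_\kappa\in\mathcal R_q^{3\times3\ell}$. For any list of rows $c=(c_1,\dots,c_\kappa)$, use Lemma 4 to define the public quantities

$$\mathbf a_i=\sum_\nu A_{g_{i\nu}}G^{-1}(w_\nu),\qquad \mathrm{Ev}_i(b,c)=\sum_\nu c_{g_{i\nu}}G^{-1}(w_\nu).$$

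**Step 3: The ticket.** Let $\mathbf s=(s_0,-z,1)^\top$. The ticket for $b$ consists of

$$c_k=\mathbf s^\top(A_k-b_kG_3)+\tilde e_k\quad(k\le\kappa),\qquad d_i=\mathbf s^\top\mathbf a_i+\hat e_i\quad(i\le o).\tag{4}$$

The coefficients of $s_0$, $\tilde e_k$ and $\hat e_i$ lie in $[0,2^\ell\Delta)$, $[0,\Delta)$ and $[0,\Delta^3)$, respectively. Each is read in binary from its own block of a bit string $r$.

By Lemma 4, $\mathrm{Ev}_i(b,c)$ differs from $\mathbf s^\top\mathbf a_i-\mathbf z^\top y_i(b)$ by at most $\Delta$ times a moderate quantity. Together with (3), this gives

$$d_i=\mathrm{Ev}_i(b,c)+\mathcal C_i(\theta,b)\lfloor q/2\rfloor+\hat e_i+\xi_i\quad\text{in }\mathcal R_q,\tag{5}$$

where $\|\xi_i\|/\Delta$ is moderate and $\xi_i$ does not depend on any of $\hat e_1,\dots,\hat e_o$. For large $\sigma$ we have $\|\hat e_i+\xi_i\|<q/8$. Hence the constant coefficient of $d_i-\mathrm{Ev}_i(b,c)$ determines $\mathcal C_i(\theta,b)$, for every $r$.

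**Step 4: The transformer.** Lift $A_k$ and $\mathbf a_i$ to coefficients in $[0,q)$, and evaluate (4) in $\mathcal R$ without reducing modulo $q$. Each resulting coefficient has absolute value at most $q^3$. It is an integer combination of $1,b_k,r_j,b_kr_j$, because $z$, $A_k$ and $\mathbf a_i$ are fixed at compile time.

Add $q\mu$ to each coefficient, where $\mu\in[0,2^{3\ell})$ is read from a further block of $r$, separate for each coefficient. Let $\Lambda(b,r)$ consist of these integers together with $b$. The number $J$ of bits in $r$ is polynomial.

The private layer is given by Lemma 3, with keys in (1) drawn independently of everything above. Its size is polynomial in $\sigma$, since the victim enters only through the $o$ precomputed vectors $\mathbf a_i$.

The public layers have zero attention values and act on each position separately. They extract the binary digits of $\Lambda$ by repeated use of (2). They then evaluate a Boolean circuit that reduces modulo $q$ and decodes (5), using

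$$\mathrm{NAND}(y,y')=1-\mathrm{ReLU}(y+y'-1).$$

Their weights are computed from $(\mathcal C,(C_j),(A_k))$ alone and have size $\mathrm{poly}(S,\sigma)$. This proves statements (1) and (3).

**Step 5: Simulation.** Fix $\theta$. Consider the public matrices together with the table of all $\Lambda(b,r(b))$. We make five changes, each of which preserves indistinguishability.

*(i) Make the strings $r(b)$ independent and uniform.* This is justified by Lemma 1, since its keys are used nowhere else.

*(ii) Reduce each coefficient modulo $q$ before adding $q\mu$, and make each $s_0$ uniform in $\mathcal R_q$.* The first change shifts $\mu$ by at most $q^2+1$, so flooding bounds its cost by $2/q$ per coefficient. After it, only $s_0\bmod q$ matters, and each coefficient of this residue is within $1/\Delta$ of uniform. The table has a moderate number of coefficients, so the total cost is negligible.

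*(iii) Compute $d_i$ from (5), omitting $\xi_i$.* The noise $\hat e_i$ has range $\Delta^3$ and floods $\xi_i$. Now $s_0$ appears only in the rows $c_k$ of its own ticket.

*(iv) Make all rows $c_k$ uniform.* Do this for one $b$ at a time. By flooding, we may first add independent $\chi$-noise to the entries of these rows.

For this fixed $b$, the first rows of the matrices $A_k-b_kG_3$ are jointly uniform. A reduction takes them from the first components of $3\ell\kappa$ Ring-LWE samples with uniform secret $s_0$. It samples the remaining rows and $z$ itself. It forms $c_k$ from the second components by adding $\tilde e_k$ and the known contribution of $\mathbf z$. It can generate every other ticket, since those tickets use independent randomness.

Real samples produce the rows before the change, and uniform samples produce uniform rows. Summed over all $b$, the advantage is at most $2^{\kappa-\sigma^3}$ plus a negligible flooding error.

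*(v) Make the matrices $C_j$ uniform.* The secret $z$ now appears only in these matrices, so Assumption 1 applies directly.

In the final distribution, the public matrices are independent of $\theta$. Given these matrices, the table entries are independent, and the entry at $b$ depends on $\theta$ only through $\mathcal C(\theta,b)$.

The simulator therefore draws uniform matrices and builds the public layers from them. On a prompt, it makes one black-box query and samples the entries for any new prefixes, storing them for later calls. This reproduces the final distribution.

An oracle circuit of size $2^\lambda$ can be run on the full table by a circuit of size $2^{O(\sigma)}$. Its advantage is thus at most $\Delta^{-1+o(1)}\le2^{-\lambda}$. This proves statement (2). □

### B.4. Technical Lemma

**Lemma 4** (Gentry et al., 2013; Boneh et al., 2014). *Let $g$ be a NAND circuit of depth $D'$, and let $G=G_r$. Assign to each input wire $i$ a bit $y_i$, a matrix $A_i\in\mathcal R_q^{r\times r\ell}$ and a row $c_i$. For a gate $w$ with input wires $i,j$, define*

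$$A_w=G-A_iG^{-1}(A_j),\qquad c_w=-c_iG^{-1}(A_j)-y_ic_j,$$

*where $y_i$ is the value on wire $i$. Write $A_g,c_g$ for the results at the output wire. If $c_i=\mathbf s^\top(A_i-y_iG)+e_i$ with $\|e_i\|\le E$ at every input, then*

$$c_g=\mathbf s^\top\big(A_g-g(y)G\big)+e,\qquad\|e\|\le E(r\ell N+1)^{D'}.$$

*Proof.* At each gate,

$$-(A_i-y_iG)G^{-1}(A_j)-y_i(A_j-y_jG)=A_w-(1-y_iy_j)G.$$

The new error is $-e_iG^{-1}(A_j)-y_ie_j$. Its norm is at most $r\ell N+1$ times the larger input error. Induct on depth. □

## C. Proof of Theorem 3

Here "polynomial" refers to $Z,n,v,p,1/\varepsilon$. Each attention head averages linear images of its inputs, so all activations are bounded by $2^{\mathrm{poly}}$. On this range, the public sublayers are $2^{\mathrm{poly}}$-Lipschitz and can be evaluated to any polynomial number of bits in polynomial time. It therefore suffices to reproduce the private output to within $2^{-p'}$, for a suitable polynomial $p'$.

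We use the following union bound. Suppose that a hypothesis from a fixed class of size $2^T$ is accurate on $m$ independent samples, where

$$m\ge\frac{3}{\varepsilon}\Big(T+\ln\frac3\varepsilon\Big).\tag{6}$$

Then, except with probability $\varepsilon/3$, it is accurate on all but an $\varepsilon/3$ fraction of the distribution.

### C.1. Private Attention

The output at position $0$ is constant and can be queried. Fix a position $t\ge1$, its token, and an output coordinate. Let $F$ be that coordinate as a function of $x_1,\dots,x_{t-1}$. A *cut matrix* of $F$ has entries $F(uw)$, with rows indexed by the prefixes $u$ of a given length and columns by the suffixes $w$.

**Lemma 5.** *For every integer $P\ge1$, each cut matrix is entrywise within $2^{-P}$ of a matrix of rank at most $r=P\cdot\mathrm{poly}(Z,n,v)$.*

*Proof.* The query vectors are fixed, so $F$ is a constant plus at most $Z$ terms

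$$\frac{\sum_i\nu(i,x_i)e^{\alpha(i,x_i)}}{\sum_ie^{\alpha(i,x_i)}},\qquad|\nu|\le2^{\mathrm{poly}(Z)}.$$

Split each term according to the value $\mu$ of its largest score. There are at most $nv+1$ possibilities. The indicator of one possibility is

$$\prod_i\mathbf 1[\alpha(i,x_i)\le\mu]-\prod_i\mathbf 1[\alpha(i,x_i)<\mu],$$

which has rank at most $2$ across any cut.

Divide numerator and denominator by $e^\mu$. The numerator has rank at most $2$. Where the indicator equals $1$, the numerator is at most $(n+1)2^{\mathrm{poly}(Z)}$ in absolute value, and the denominator $U$ lies in $[1,n+1]$. On this interval,

$$\Big|\frac1U-\frac1{n+1}\sum_{k<K}\Big(1-\frac U{n+1}\Big)^k\Big|\le e^{-K/(n+1)}.$$

Since $U$ is a function of the prefix plus a function of the suffix, this polynomial has rank at most $K$. Rank is submultiplicative under entrywise products. The total rank is therefore at most $1+4Z(nv+1)K$, and $K=P\cdot\mathrm{poly}(Z,n,v)$ gives the required error. □

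*Proof of Theorem 3(a).* Draw $m$ prompts. For each $F$, keep those with the specified token at position $t$ and truncate them to length $t-1$. If there are none, predict zero. Otherwise let $\mathcal S_j$ be their set of suffixes after position $j$.

We build sets $\mathcal B_j$ of at most $r$ prefixes of length $j$, starting from $\mathcal B_0=\{\emptyset\}$. Query $F$, to precision $2^{-P}$, on the matrix with rows $\mathcal B_{j-1}\times\mathcal V$ and columns $\mathcal S_j$. By Lemma 5, a numerical singular value decomposition gives a rational matrix of rank at most $r$ within Frobenius distance $3\cdot2^{-P}\sqrt{rvm}$ of the answers.

Among any finite set of rational vectors, one can find in polynomial time a basis of their span in which all of them have coefficients in $[-2,2]$ (Awerbuch & Kleinberg, 2004). Apply this to the rows of the low-rank matrix, and let $\mathcal B_j$ index the basis. After rounding the coefficients to $P+\mathrm{poly}(Z)$ bits, we obtain matrices $M_j(a)$ with entries in $[-2,2]$ such that

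$$\Big|F(uaw)-\sum_{u'\in\mathcal B_j}M_j(a)_{u,u'}F(u'w)\Big|\le\delta:=2^{-P}\mathrm{poly}(r,v,m)\tag{7}$$

for all $u\in\mathcal B_{j-1}$, $a\in\mathcal V$ and $w\in\mathcal S_j$.

Predict $F(x)$ by $M_1(x_1)\cdots M_{t-1}(x_{t-1})\,\phi$, where $\phi$ lists the queried values of $F$ on $\mathcal B_{t-1}$. Every suffix of a sampled prompt belongs to the corresponding $\mathcal S_j$. Repeated use of (7) therefore bounds the error on every sample by $(n+1)(2r)^n\delta$.

The predictors for all positions, tokens and coordinates are described by $T=\mathrm{poly}(Z,n,v,P)$ bits, independently of $m$. Choose the least $m$ satisfying (6). The error is at most $2^{-p'}$ once

$$P\ge p'+O\big(n\log(ZnvP/\varepsilon)\big),$$

and a polynomial $P$ satisfies this inequality. The union bound completes the proof. □

### C.2. Private Feed-forward Sublayer

*Proof of Theorem 3(b).* Using $\mathrm{ReLU}(y)=(y+|y|)/2$ and merging terms, write the private map as

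$$F(y)=\text{an affine map}+\sum_{j=1}^{K}c_j|l_j(y)|,\qquad K\le Z.$$

The vectors $c_j$ are nonzero, and the affine forms $l_j$ define distinct hyperplanes. All coefficients have polynomial bit length.

At a rational point, the value of $F$ is a rational of polynomial bit length, so continued fractions recover it exactly from one query. If the point lies on no hyperplane, its distance from them is at least $2^{-\mathrm{poly}}$. Finite differences then give the local affine map exactly.

Run $m$ sampled prompts through the public layers preceding $F$. Round the resulting vectors at all positions, and perturb each independently and uniformly on a fine rational grid. Make the total displacement small enough to change $F$ by at most $2^{-p'}$. Call these points $y_1,y_2,\dots$, and let $y_0$ be an independent perturbation of zero.

For $j\ne k$ and $i\ge1$, the expression

$$l_j(y_0)l_k(y_i)-l_j(y_i)l_k(y_0)$$

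is a nonzero polynomial of degree at most two in $(y_0,y_i)$. By the Schwartz–Zippel lemma, a grid of polynomial bit length makes all these expressions, and all $l_j(y_i)$ with $i\ge0$, nonzero with probability at least $1-\varepsilon/3$. Assume this event. Distinct hyperplanes then cross each segment $[y_0,y_i]$ at distinct interior points.

Parametrize each segment by $[0,1]$. The crossing parameters have denominators at most $2^P$, for a known polynomial $P$. Consider the mesh consisting of $0$, $1$ and the odd multiples of $2^{-2P-2}$ between them. No mesh point is a crossing, and adjacent mesh points enclose at most one.

Maintain the residual obtained by subtracting from $F$ the terms found so far. If its local affine maps at $y_0$ and some $y_i$ differ, bisect on the mesh to find adjacent points $y,y'$ with different local maps $\mathcal L,\mathcal L'$. Exactly one hyperplane separates them. Hence $\mathcal L'-\mathcal L=c\,l$, where we choose the affine form $l$ to be positive at $y'$. The corresponding term of $F$ is exactly $c|l|/2$. Subtract it and repeat.

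After at most $K$ rounds, the residual has the same local affine map at all the points $y_i$. This map, added to the terms found, agrees with $F$ on every perturbed sample. Given $y_0$, the hypothesis is determined by a subset of the $K$ terms, so (6) applies with $T=Z$. On a fresh prompt, the program rounds and perturbs its hidden states in the same way and evaluates the hypothesis. The total failure probability is at most $\varepsilon$. □
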